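# A Short Proof of the Closed-loop Guarantees of Stochastic MPC with Online-optimized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Bartos, Didier, Sieber, Köhler, and Zeilinger on stochastic model predictive control of linear systems with additive Gaussian disturbances and half-space chance constraints. Under their terminal design assumption and initial feasibility, the scheme is recursively feasible and satisfies the chance constraints in closed loop. Its expected average cost is at most that of the terminal controller. The proof rests on one consequence of the scheme's terminal equality constraint: for every disturbance sequence, re-optimization changes the planned infinite trajectory only inside the current prediction window. The guarantees then pass from the initial plan to the closed loop without a value function decrease. Finite determination of the terminal set, which the theorem needs, follows from placing an ellipsoid inside a bounded polytope.

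## I. Introduction

Stochastic model predictive control (SMPC) repeatedly optimizes a finite horizon plan subject to constraints that must hold with a prescribed probability. When the feedback matrices are part of the plan, they depend on past disturbances, and the closed-loop state need not be Gaussian even if the disturbances are. Bartos et al. [1] nevertheless obtained a scheme for linear systems with i.i.d. Gaussian disturbances that, under Assumption 1 below and initial feasibility,

*a)* stays feasible and satisfies half-space chance constraints in closed loop, and

*b)* has an expected asymptotic average cost no larger than that of its terminal controller.

This is their main result [1, Thm. 2]. We prove it under the same hypotheses by a shorter argument, together with the terminal set results [1, Thm. 1, Prop. 1] on which it depends.

*Related work:* The only earlier proof that we know is the one in [1]. It treats the terminal set by lifting the dynamics with Kronecker products to dimension $n(Nn+1)$, for state dimension $n$ and horizon $N$. It then establishes boundedness of a relaxed constraint set and observability of the lifted system, and invokes the theory of Gilbert and Tan [2], following the chance-constrained construction in [3]. Property *a)* is obtained by comparing conditional distributions over the infinite horizon at every step. Property *b)* comes from an expected decrease of the optimal value, as in other SMPC analyses [4], [5].

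Several ideas used below are known. Wang and Gros [6] require each new policy to be conditionally as safe as its predecessor and then take expectations. We keep this step, as does [1]. The principle that stable dynamics carry a bounded set into the interior of the constraints is that of [2]. Successive improvement of a complete trajectory is the idea behind rollout algorithms [7], and accepting any plan that is no worse than the shifted one is standard in suboptimal MPC [8].

In deterministic economic MPC, terminal equalities give cost bounds relative to a reference trajectory [9], [10]. The closest such result is that of Msaad and McAllister [11], whose terminal constraint with radius zero is a deterministic counterpart of the one in [1]. Their analysis uses a cost decrease inequality. Finally, [1, Sec. VII] observes in simulation that the terminal constraint keeps the controller close to its initial solution. Lemma 1 below is an exact form of that observation.

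*Contribution:* We simplify the proof in two places.

1. We compare successive plans as infinite trajectories driven by the same disturbances. They differ at no more than $N$ time steps. The infinite tail is therefore examined only once, at time zero, and the terminal cost cancels. The trace computation for the cost decrease is no longer needed.
2. We prove finite determination in the original state space. This removes the lifted system, the relaxed sets, and the appeals to the theorems of [2].

No result from the references is used in the proofs.

*Outline:* Section II fixes the setting and Section III explains the idea. Section IV treats the problem solved at time zero. Section V states the receding horizon scheme and the main theorem, and Section VI concludes. The two theorems are proved in the Appendix.

## II. Setup and Preliminaries

### A. Notation

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, and $w_{a:b}$ for the column obtained by stacking $w_a,\dots,w_b$. Norms are Euclidean or induced by the Euclidean norm. Empty sums are zero, and a matrix without columns contributes zero. The standard normal distribution function is $F$.

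### B. Problem Setup

The system is
$$x_{k+1}=Ax_k+Bu_k+w_k, \tag{1}$$
with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, given $x_0$, and i.i.d. disturbances $w_k\sim\mathcal N(0,\Sigma^{\rm w})$, $\Sigma^{\rm w}\succ0$. The chance constraints are
$$\Pr[(x_k,u_k)\in\mathcal C^j]\ge p^j,\qquad k\ge0,\ j\in\mathbb I_{[1,c]}, \tag{2}$$
where $\mathcal C^j=\{(x,u)\mid G_jx+H_ju\le b_j\}$, $b_j>0$, and $p^j\in(1/2,1)$. Put $\kappa_j=F^{-1}(p^j)>0$, which is denoted by $\sqrt{\tilde p^j}$ in [1]. The stage cost
$$\ell(x,u)=x^\top Qx+q^\top x+u^\top Ru+r^\top u,\qquad Q,R\succeq0,$$
has a finite infimum $\ell_{\min}$.

Fix a gain $K$ such that $A_K=A+BK$ is Schur stable, and set
$$g_j=G_j+H_jK,\qquad \Sigma_i=\sum_{l=0}^{i-1}A_K^l\Sigma^{\rm w}(A_K^l)^\top\quad(0\le i\le\infty),$$
$$P=\sum_{l=0}^\infty(A_K^l)^\top(Q+K^\top RK)A_K^l .$$
Thus $P$ is the solution of $P=A_K^\top PA_K+Q+K^\top RK$.

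### C. Plans via System Level Parameterization

Fix a horizon $N\ge1$. A *plan* $\theta$ consists of pairs $(z_i,\Phi^{\rm x}_i)\in\mathbb R^n\times\mathbb R^{n\times in}$ for $i\in\mathbb I_{[0,N]}$ and $(v_i,\Phi^{\rm u}_i)\in\mathbb R^m\times\mathbb R^{m\times in}$ for $i\in\mathbb I_{[0,N-1]}$. It is *consistent at time $k$* if, for $i\in\mathbb I_{[0,N-1]}$,
$$z_0=x_k,\quad z_{i+1}=Az_i+Bv_i,\quad \Phi^{\rm x}_{i+1}=\begin{bmatrix}A\Phi^{\rm x}_i+B\Phi^{\rm u}_i&I_n\end{bmatrix}. \tag{3}$$
This is the parameterization of [12], [13]. By comparing coefficients, (3) holds if and only if the predictions
$$X_i=z_i+\Phi^{\rm x}_iw_{k:k+i-1},\qquad U_i=v_i+\Phi^{\rm u}_iw_{k:k+i-1} \tag{4}$$
start at $x_k$ and obey (1) for all values of $w_{k:k+N-1}$.

Let $W_i$ be the block diagonal matrix with $i$ blocks $(\Sigma^{\rm w})^{1/2}$, and define
$$s_i^j=b_j-G_jz_i-H_jv_i,\qquad h_i^j=(G_j\Phi_i^{\rm x}+H_j\Phi_i^{\rm u})W_i. \tag{5}$$
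For a fixed plan,
$$\Pr[(X_i,U_i)\in\mathcal C^j]=\Pi(s_i^j,h_i^j),\qquad \Pi(s,h):=\Pr[h\xi\le s], \tag{6}$$
where $\xi$ is a standard normal vector. If $h\ne0$, then $\Pi(s,h)=F(s/\|h\|)$. If $h=0$, it equals $1$ for $s\ge0$ and $0$ otherwise. In both cases, for every real $\alpha$,
$$\Pi(s,h)\ge F(\alpha)\iff s\ge\alpha\|h\|. \tag{7}$$

The cost of a fixed plan is
$$J(\theta)=\sum_{i=0}^{N-1}\mathbb E[\ell(X_i,U_i)]+V(z_N,\Phi_N^{\rm x}). \tag{8}$$
The objective of [1] is (8) with the expectations written out and
$$V(z,\Phi)=z^\top Pz+(q+K^\top r)^\top(I_n-A_K)^{-1}z+\operatorname{tr}(P\Phi W_N^2\Phi^\top).$$
Here $V$ may be any real-valued function.

## III. Comparing Complete Trajectories: The Conceptual Idea

To a plan that is consistent at time $k$ we attach its *trajectory*. This is the state–input sequence of (1), started at $x_0$ and driven by the actual disturbances, under the following inputs:

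- the inputs already applied, for $t<k$;
- the planned inputs $U_{t-k}$, for $t$ in the *window* $\mathbb I_{[k,k+N-1]}$;
- the state feedback $K$, for $t\ge k+N$.

Let $\theta_k$ be the plan selected at time $k$, and let $y^k=(y^k_t)_{t\ge0}$ be its trajectory. The controller applies the input $v_0$ of $\theta_k$, so
$$y^k_t=(x_t,u_t)\qquad\text{for }t\le k. \tag{9}$$

The trajectory $y^0$ is Gaussian, and Section IV verifies the desired properties for it directly. Section V shows that $y^k$ and $y^{k-1}$ agree outside the window. Inside the window, the optimization neither lowers a satisfaction probability nor raises the total expected cost. By (9), the closed loop then inherits the guarantees of $y^0$.

## IV. The Initial Finite Horizon Problem

### A. Terminal Set Design

Write a terminal pair as one matrix $Z=[\,z\ \ \Phi\,]\in\mathbb R^{n\times(1+Nn)}$, which [1] stores as a vector. For $i\ge0$, let $\mathcal D_i$ be the set of all $Z$ with
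$$g_jA_K^iz+\kappa_j\sqrt{\|g_jA_K^i\Phi W_N\|^2+g_j\Sigma_ig_j^\top}\le b_j,\qquad j\in\mathbb I_{[1,c]}. \tag{10}$$
Define $\bar{\mathcal D}_i\subseteq\mathcal D_i$ by replacing $\Sigma_i$ with $\Sigma_\infty$. For $0\le\mu\le\infty$, put
$$\mathcal S_\mu=\bigcap_{i=0}^{\mu}\mathcal D_i,\qquad \bar{\mathcal S}_\mu=\bigcap_{i=0}^{\mu}\bar{\mathcal D}_i .$$
The following assumption and algorithm are those of [1].

**Assumption 1.** The matrices with rows $G_j$ and $H_j$ factor as $G=LC$ and $H=LD$, where $\mathcal L=\{\eta\mid L\eta\le b\}$ is bounded and $(C+DK,A_K)$ is observable. Moreover, $\kappa_j(g_j\Sigma_\infty g_j^\top)^{1/2}<b_j$ for every $j$.

**Algorithm 1** (Terminal set, with exact inclusion tests).

1. Find the first $\nu=0,1,\dots$ with $\bar{\mathcal S}_\nu\subseteq\bar{\mathcal D}_{\nu+1}$.
2. Find the first $\mu=0,1,\dots$ with $\mathcal S_\mu\subseteq\bigcap_{i=\mu+1}^{\mu+\nu+1}\bar{\mathcal D}_i$, and return $\mathcal S_\mu$.

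**Theorem 1** (Finite determination; [1, Thm. 1, Prop. 1]). *Under Assumption 1, some integer $\mu\ge0$ satisfies*
$$\mathcal S_\mu\subseteq\bigcap_{i>\mu}\bar{\mathcal D}_i, \tag{11}$$
*and $\mathcal S_\mu=\mathcal S_\infty$ for every such $\mu$. Algorithm 1 terminates at the smallest $\mu$ satisfying (11).*

*Proof.* See Appendix A. ∎

**Remark 1.** In [1], the smallest $\mu$ satisfying (11) is called the finite determination index. This must be read as a definition, since $\mathcal S_\mu=\mathcal S_\infty$ can occur earlier. For example, take $n=N=1$, $A_K=1/2$, $\Sigma^{\rm w}=1/4$, and constraints $\pm x\le1$ with $\kappa_j=1$. The four vertices of $\mathcal S_0=\{|z|+|\Phi|/2\le1\}$ satisfy (10) for all $i$, so $\mathcal S_0=\mathcal S_\infty$ by convexity. However, $[\,1\ \ 0\,]\notin\bar{\mathcal D}_1$, because $1/2+1/\sqrt3>1$.

### B. Initial Optimization Problem

With $\mathcal S_\mu$ from Algorithm 1, the problem at $k=0$ is
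$$\min_\theta J(\theta)\quad\text{s.t.}\quad (3),\quad s_i^j\ge\kappa_j\|h_i^j\|,\quad [\,z_N\ \ \Phi_N^{\rm x}\,]\in\mathcal S_\mu, \tag{12}$$
for all $i\in\mathbb I_{[0,N-1]}$ and $j\in\mathbb I_{[1,c]}$.

**Proposition 1** (The initial trajectory; cf. [1, Prop. 2]). *Let Assumption 1 hold and let $\theta_0$ be feasible for (12). Then $\Pr[y^0_t\in\mathcal C^j]\ge p^j$ for all $t$ and $j$. The expectations $\mathbb E[\ell(y^0_t)]$ are finite and converge to $\operatorname{tr}(P\Sigma^{\rm w})$.*

*Proof.* For $t<N$, the probability bound follows from (6) and (7). At time $t=N+i$, the feedback $K$ is in use, and the state is Gaussian with mean $A_K^iz_N$ and covariance
$$(A_K^i\Phi_N^{\rm x}W_N)(A_K^i\Phi_N^{\rm x}W_N)^\top+\Sigma_i .$$
By (7), the probability bounds at this time amount to (10), which holds since $\mathcal S_\mu=\mathcal S_\infty$.

Each $y^0_t$ is Gaussian, so its expected cost is finite. The mean above tends to $0$ and the covariance to $\Sigma_\infty$. Hence $\mathbb E[\ell(y_t^0)]\to\operatorname{tr}((Q+K^\top RK)\Sigma_\infty)=\operatorname{tr}(P\Sigma^{\rm w})$. ∎

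## V. Receding Horizon Reconditioning SMPC

### A. The SMPC Scheme

We restate the scheme of [1, Sec. VI] in the notation (5). At time $k\ge1$, extend $\theta_{k-1}$ by one step of the feedback $K$:
$$v_N=Kz_N,\quad\Phi^{\rm u}_N=K\Phi^{\rm x}_N,\quad z_{N+1}=A_Kz_N,\quad\Phi^{\rm x}_{N+1}=[\,A_K\Phi^{\rm x}_N\ \ I_n\,].$$
The *shifted plan* $\hat\theta_k$ results from substituting the observed $w_{k-1}$. Explicitly, with $\Gamma$ denoting the first $n$ columns,
$$\begin{aligned}
\Phi^{\rm x}_{i+1}&=[\,\Gamma^{\rm x}_i\ \ \hat\Phi^{\rm x}_i\,],&\hat z_i&=z_{i+1}+\Gamma^{\rm x}_iw_{k-1},&&i\in\mathbb I_{[0,N]},\\
\Phi^{\rm u}_{i+1}&=[\,\Gamma^{\rm u}_i\ \ \hat\Phi^{\rm u}_i\,],&\hat v_i&=v_{i+1}+\Gamma^{\rm u}_iw_{k-1},&&i\in\mathbb I_{[0,N-1]}.
\end{aligned} \tag{13}$$

Now let $\theta$ be the new plan. For each $i\in\mathbb I_{[0,N-1]}$ and $j\in\mathbb I_{[1,c]}$, write $(s,h)$ and $(\hat s,\hat h)$ for the quantities (5) of $\theta$ and $\hat\theta_k$. The reconditioned constraint is
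$$\begin{cases}
h=0,\ s\ge0&\text{if }\hat h=0,\ \hat s\ge0,\\
\text{no restriction}&\text{if }\hat h=0,\ \hat s<0,\\
s\ge(\hat s/\|\hat h\|)\,\|h\|&\text{if }\hat h\ne0,\ \hat s\ge0,\\
h=\hat h,\ s\ge\hat s&\text{if }\hat h\ne0,\ \hat s<0.
\end{cases} \tag{14}$$
Since $W_i$ is invertible, these are exactly the sets $\mathcal C^{j,(1)}_{i|k},\dots,\mathcal C^{j,(4)}_{i|k}$ of [1]. The terminal constraint is
$$z_N=\hat z_N,\qquad\Phi^{\rm x}_N=\hat\Phi^{\rm x}_N, \tag{15}$$
and the problem at time $k\ge1$ is
$$\min_\theta J(\theta)\quad\text{s.t.}\quad(3),\ (14),\ (15). \tag{16}$$

**Algorithm 2** (SMPC).

1. Compute $\mathcal S_\mu$ with Algorithm 1.
2. At $k=0$, select a plan $\theta_0$ that is feasible for (12).
3. At $k\ge1$, select a plan $\theta_k$ that is feasible for (16) and has $J(\theta_k)\le J(\hat\theta_k)$.
4. At every $k$, apply the input $v_0$ of $\theta_k$.

The algorithm of [1] selects minimizers. This is a special case, because $\hat\theta_k$ is feasible by Lemma 1 below. As is implicit in [1], each $\theta_k$ is a measurable function of $w_{0:k-1}$, so that closed-loop probabilities are defined.

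### B. Closed-loop Analysis

**Lemma 1** (Only the window changes). *Suppose Algorithm 2 has run through time $k-1$, where $k\ge1$. For every disturbance sequence, $\hat\theta_k$ is feasible for (16) and has trajectory $y^{k-1}$. The trajectory of any feasible plan for (16) agrees with $y^{k-1}$ outside $\mathbb I_{[k,k+N-1]}$.*

*Proof.* With the coefficients of the extended plan $\theta_{k-1}$ on the right, (13) gives
$$\hat z_i+\hat\Phi^{\rm x}_iw_{k:k+i-1}=z_{i+1}+\Phi^{\rm x}_{i+1}w_{k-1:k+i-1},$$
and likewise for the inputs. So the predictions (4) of $\hat\theta_k$ are the states and inputs of $y^{k-1}$ at the times $k+i$, whatever the future disturbances are. Since $y^{k-1}$ obeys (1) and has state $x_k$ at time $k$, the plan $\hat\theta_k$ satisfies (3). Its trajectory is $y^{k-1}$, because the two share their past and both use $K$ from time $k+N$ on. Constraints (14) and (15) hold on substituting $\theta=\hat\theta_k$.

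By (15), all feasible plans reach the same state $\hat z_N+\hat\Phi_N^{\rm x}w_{k:k+N-1}$ at time $k+N$. From then on, their trajectories use the same feedback and the same disturbances, so they coincide. Before time $k$ they coincide by definition. ∎

**Theorem 2** (Closed-loop guarantees; [1, Thm. 2]). *In the setting of Section II, let Assumption 1 hold and let (12) be feasible. Then, for system (1) under Algorithm 2:*

1. *problem (16) is feasible at every $k\ge1$, for every disturbance sequence;*
2. *the chance constraints (2) hold;*
3. *the expected average cost satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[\ell(x_t,u_t)]\le\operatorname{tr}(P\Sigma^{\rm w}). \tag{17}$$

*Proof.* See Appendix B. ∎

**Remark 2.** The argument needs neither exact minimizers nor a particular terminal cost, but it does need the equality (15). Like [1, Thm. 2], it does not cover the variant RC-mod of [1, Sec. VII], which replaces that equality.

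## VI. Conclusion

We proved the closed-loop guarantees of [1] under their original hypotheses. Each re-optimization replaces one window of a complete random trajectory by one that is at least as safe and no more expensive in expectation. It therefore suffices to analyze the initial Gaussian trajectory, whose infinitely many constraints reduce to finitely many by an elementary boundedness argument.

## Appendix

### A. Proof of Theorem 1

*Part I: Boundedness of $\mathcal S_{n-1}$.* The polyhedron
$$\mathcal X=\{x\mid g_jA_K^ix\le b_j\ \text{ for all } j \text{ and } i\in\mathbb I_{[0,n-1]}\}$$
is the preimage of the bounded set $\mathcal L\times\dots\times\mathcal L$ under the injective observability matrix of $(C+DK,A_K)$. Hence it lies in a ball $\|x\|\le\rho$.

Let $[\,z\ \ \Phi\,]\in\mathcal S_{n-1}$ and $\|\xi\|\le\kappa:=\min_j\kappa_j$. For $i<n$, Cauchy–Schwarz and (10) give
$$g_jA_K^i(z+\Phi W_N\xi)\le g_jA_K^iz+\kappa_j\|g_jA_K^i\Phi W_N\|\le b_j .$$
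So the ellipsoid $\{z+\Phi W_N\xi\mid\|\xi\|\le\kappa\}$ lies in $\mathcal X$. Its center and largest semi-axis therefore satisfy $\|z\|\le\rho$ and $\kappa\|\Phi W_N\|\le\rho$. As $W_N$ is invertible, $\mathcal S_{n-1}$ is bounded.

*Part II: Finite determination and termination.* By definition,
$$Z\in\bar{\mathcal D}_i\iff A_K^iZ\in\bar{\mathcal D}_0. \tag{18}$$
The strict inequalities in Assumption 1 make $\bar{\mathcal D}_0$ a neighborhood of $0$. Since $A_K^i\to0$, Part I yields an integer $M\ge n-1$ such that
$$\bar{\mathcal S}_M\subseteq\mathcal S_M\subseteq\mathcal S_{n-1}\subseteq\bar{\mathcal D}_i\qquad\text{for all }i>M.$$
Thus $M$ satisfies (11), and both searches in Algorithm 1 stop by $M$. Any $\mu$ satisfying (11) has $\mathcal S_\mu=\mathcal S_\infty$, because $\bar{\mathcal D}_i\subseteq\mathcal D_i$.

*Part III: The returned index.* By (18), Step 1 ensures $A_K\bar{\mathcal S}_\nu\subseteq\bar{\mathcal S}_\nu$, and the test in Step 2 reads $A_K^{\mu+1}\mathcal S_\mu\subseteq\bar{\mathcal S}_\nu$. The test therefore implies $A_K^i\mathcal S_\mu\subseteq\bar{\mathcal S}_\nu\subseteq\bar{\mathcal D}_0$ for all $i>\mu$, which is (11). Conversely, (11) implies the test. So Step 2 stops at the smallest $\mu$ satisfying (11). ∎

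### B. Proof of Theorem 2

*Part I: Recursive feasibility.* The offline step terminates by Theorem 1. Feasibility at every $k\ge1$ follows from Lemma 1 by induction.

For the remaining parts, note that $\theta_k$ and $\hat\theta_k$ are determined by $w_{0:k-1}$, which is independent of the later disturbances. By Lemma 1, their trajectories are $y^k$ and $y^{k-1}$. Conditionally on $w_{0:k-1}$, formulas (6) and (8) thus describe these two trajectories in the window $\mathbb I_{[k,k+N-1]}$.

*Part II: Chance constraints.* Each case of (14) implies $\Pi(s,h)\ge\Pi(\hat s,\hat h)$. In the first case the left side is $1$, and in the second the right side is $0$. The third is (7) with $\alpha=\hat s/\|\hat h\|$, and the fourth is monotonicity in $s$. Taking expectations gives
$$\Pr[y^k_t\in\mathcal C^j]\ge\Pr[y^{k-1}_t\in\mathcal C^j]$$
for $t$ in the window. For all other $t$, equality holds by Lemma 1. With (9) and Proposition 1,
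$$\Pr[(x_t,u_t)\in\mathcal C^j]=\Pr[y^t_t\in\mathcal C^j]\ge\Pr[y^0_t\in\mathcal C^j]\ge p^j .$$

*Part III: Average cost.* Put $\lambda=\ell-\ell_{\min}\ge0$, so that all expectations below exist in $[0,\infty]$. By (15), the terminal costs in $J(\theta_k)\le J(\hat\theta_k)$ cancel. Taking expectations leaves
$$\sum_{t=k}^{k+N-1}\mathbb E[\lambda(y_t^k)]\le\sum_{t=k}^{k+N-1}\mathbb E[\lambda(y_t^{k-1})].$$
Fix $T\ge1$. For $1\le k\le T-1$, the window lies in $\mathbb I_{[0,T+N-2]}$, and Lemma 1 allows both sums to be extended to this interval. Chaining these inequalities and using (9),
$$\sum_{t=0}^{T-1}\mathbb E[\lambda(x_t,u_t)]\le\sum_{t=0}^{T+N-2}\mathbb E[\lambda(y^{T-1}_t)]\le\sum_{t=0}^{T+N-2}\mathbb E[\lambda(y^0_t)].$$
By Proposition 1, the last sum divided by $T$ tends to $\operatorname{tr}(P\Sigma^{\rm w})-\ell_{\min}$. This proves (17). ∎

## References

[1] M. Bartos, A. Didier, J. Sieber, J. Köhler, and M. N. Zeilinger, "Stochastic MPC with online-optimized policies and closed-loop guarantees," arXiv:2502.06469, 2025.

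[2] E. G. Gilbert and K. T. Tan, "Linear systems with state and control constraints: The theory and application of maximal output admissible sets," *IEEE Trans. Autom. Control*, vol. 36, no. 9, pp. 1008–1020, 1991.

[3] N. Li, A. Girard, and I. Kolmanovsky, "Chance-constrained controller state and reference governor," *Automatica*, vol. 133, 109864, 2021.

[4] L. Hewing, K. P. Wabersich, and M. N. Zeilinger, "Recursively feasible stochastic model predictive control using indirect feedback," *Automatica*, vol. 119, 109095, 2020.

[5] J. Schießl, R. Ou, M. H. Baumann, T. Faulwasser, and L. Grüne, "Closed-loop analysis of linear stochastic MPC with risk-averse constraints," arXiv:2604.11183, 2026.

[6] K. Wang and S. Gros, "Recursive feasibility of stochastic model predictive control with mission-wide probabilistic constraints," in *Proc. 60th IEEE Conf. Decision and Control*, 2021, pp. 2312–2317.

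[7] D. P. Bertsekas, J. N. Tsitsiklis, and C. Wu, "Rollout algorithms for combinatorial optimization," *J. Heuristics*, vol. 3, pp. 245–262, 1997.

[8] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, no. 3, pp. 648–654, 1999.

[9] D. Angeli, R. Amrit, and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Trans. Autom. Control*, vol. 57, no. 7, pp. 1615–1626, 2012.

[10] M. J. Risbeck and J. B. Rawlings, "Economic model predictive control for time-varying cost and peak demand charge optimization," *IEEE Trans. Autom. Control*, vol. 65, no. 7, pp. 2957–2968, 2020.

[11] S. Msaad and R. D. McAllister, "Economic model predictive control with policy-guided terminal ingredients," arXiv:2609.02628, 2026.

[12] P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, vol. 42, no. 4, pp. 523–533, 2006.

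[13] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annu. Rev. Control*, vol. 47, pp. 364–393, 2019.
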